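# Quantization of Linear Models with Frame Decoders: The Exact High-Rate Exponent of the Gap to Shannon's Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned linear model can be stored in $B$ bits per dimension by keeping quantized coefficients and multiplying them by a fixed frame at inference time. We ask how close such decoders can come to the minimax risk. We allow any frame, any finite alphabets for blocks of at most $r$ coefficients, and any encoder. For Gaussian noise and orthogonal designs, in the limit of large dimension, this restriction multiplies the quantization term of the minimax risk by a factor $\Gamma_r(B)$. We prove that $\Gamma_r(B)>1$ at every budget, and that for each fixed $r$,
$$\Gamma_r(B)=1+2^{-(r+o(1))B}\qquad\text{as }B\to\infty .$$
With scalar alphabets, the best distortion for a standard Gaussian source is therefore $4^{-B}+8^{-B+o(B)}$. The lower bound rests on a large-deviation version of Cramér's decomposition theorem. The upper bound uses nearly square random orthonormal frames, non-uniform alphabets, and an exhaustive-search encoder.

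## 1 Introduction

A model is usually quantized once, on a powerful machine, and then decoded many times on a small device. It is therefore natural to require a simple decoder and leave the encoder unrestricted.

Saha, Pilanci and Goldsmith [1] study model quantization under the *noisy planted model*
$$\mathbf y=\mathbf X\theta+\sigma\mathbf z,\qquad \mathbf z\sim\mathcal N(0,I_n),\qquad \theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|^2\le c^2d\}.\tag{NPM}$$
An estimate $\tilde\theta$ is described by $Bd+o(d)$ bits, and its risk is $\frac1d\mathbb E\|\tilde\theta-\theta\|^2$. Write
$$\mathsf m(s)=\frac{c^2\sigma^2}{\sigma^2+c^2s^2},\qquad \mathsf v(s)=c^2-\mathsf m(s).$$
For an orthogonal design, $\mathbf X^\top\mathbf X=s^2I_d$, the asymptotic minimax risk is $\mathsf m(s)+\mathsf v(s)2^{-2B}$ [1, 2]. It is attained by an unstructured codebook of exponential size.

The practical schemes of [1] instead output $Sq$, where $S\in\mathbb R^{d\times\lambda d}$ is a frame and each entry of $q$ lies in a finite alphabet. Their dimension-independent guarantee, for Democratic Quantization (DQ), replaces $2^{-2B}$ by $16K_u^2\,2^{-2B/\lambda}$, where $K_u$ is a Kashin constant.

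We determine how far this can be improved with a decoder of the same form. For every $\lambda>1$ and large $B$, a better alphabet and encoder give $2^{-2B}(1+O(B^32^{-B/\lambda}))$. Conversely, no choice of frame, scalar alphabets and encoder goes below $2^{-2B}(1+2^{-B-o(B)})$. Quantizing $r$ coefficients jointly, for fixed $r$, multiplies the optimal exponent of this relative gap by exactly $r$.

The class of codes is defined in §2. We present the lower bound in §3 and the construction in §4. The appendices contain the proofs.

### 1.1 Significance and Related Work

DQ builds on the Kashin representations of Lyubarskii and Vershynin [3]. Our class also contains product quantizers, and additive quantizers [4] with low-dimensional components. For product quantizers the components are mutually orthogonal. Their high-rate loss is a constant factor, equal to $\pi\sqrt3/2$ for scalars [5]; see [6] for a recent treatment. At the other extreme, sparse regression codes add components of growing dimension and can attain Shannon's limit [7]. Our result gives the price of keeping that dimension bounded.

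The closest converse that we know is due to Shevchenko, Kögler, Hassani and Mondelli [8]. They find the optimal Gaussian distortion of a linear decoder when the encoder is a linear map followed by an entrywise nonlinearity. Their argument depends on this form of the encoder. Gaps under optimal encoding are known for sparse generator-matrix codes and binary sources [9]. Our bound holds for every real frame, alphabet and encoder, and its exponent is attained.

The lower bound uses couplings of Marton [10] and Talagrand [11]. The idea of truncating two summands and factoring their Laplace transform comes from Sapogov's stability version of Cramér's theorem [12]. Zero-free regions are also used to control cumulants in [13]. Here we need such a region over the whole range in which the tails are Gaussian, because any fixed fraction of that range would lose the exponent. The construction borrows moment matching from constellation design [14] and, like [7], uses the second moment method.

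## 2 Frame Decoders: An Information-Theoretic Formulation

### 2.1 Frame Codebooks and Learning Codes

**Definition 1.** An *$(r,B)$-frame codebook* in $\mathbb R^d$ is a Minkowski sum
$$\mathcal C=a+\mathcal C_1+\dots+\mathcal C_k,\qquad \sum_{j}\log_2|\mathcal C_j|\le Bd,$$
where $a\in\mathbb R^d$ and each $\mathcal C_j$ is a finite subset of an affine subspace of dimension at most $r$.

Singletons can be absorbed into $a$, so we assume $k\le Bd$. For $r=1$ these are the sets $\{a+Sq:q_j\in\mathcal A_j\}$, with an arbitrary matrix $S$ and arbitrary scalar alphabets $\mathcal A_j$.

Fix integers $b_d$ with $\log_2(d+1)\le b_d=o(d)$. An *$(r,B)$-frame learning code* sends a header of $b_d$ bits, which selects a frame codebook, and then an element of that codebook. The available codebooks may depend on $\mathbf X$ and on shared randomness. The encoder is arbitrary, and the output need not lie in $\Theta$. The naive, democratic and near-democratic schemes of [1] have this form with $r=1$, with the magnitude in the header.

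### 2.2 The Minimax Risk of Frame Learning Codes

Let $\mathcal R_{r,B}$ be the minimax risk over $\Theta$ among these codes. With $\mathbf g\sim\mathcal N(0,I_d)$, define the **overhead**
$$\Gamma_r(B)=2^{2B}\inf_{d\ge1}\ \inf_{\mathcal C}\ \frac1d\,\mathbb E\operatorname{dist}(\mathbf g,\mathcal C)^2,$$
where $\mathcal C$ ranges over $(r,B)$-frame codebooks in $\mathbb R^d$.

**Proposition 1.** *Suppose that all $d$ singular values of $\mathbf X$ lie in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$. Then*
$$\liminf_{d\to\infty}\mathcal R_{r,B}\ge\mathsf m(\sigma_{\max})+\mathsf v(\sigma_{\min})\Gamma_r(B)2^{-2B},$$
$$\limsup_{d\to\infty}\mathcal R_{r,B}\le\mathsf m(\sigma_{\min})+\mathsf v(\sigma_{\min})\Gamma_r(B)2^{-2B}.$$

The two bounds agree for orthogonal designs. The proof, in App. A, adapts the arguments of [1, 2]. It remains to determine $\Gamma_r(B)$.

## 3 Lower Bound for the Overhead

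Fix a frame codebook, and set
$$R=B\ln2,\qquad \delta=\tfrac1d\mathbb E\operatorname{dist}(\mathbf g,\mathcal C)^2,\qquad \Delta=R+\tfrac12\ln\delta .$$
The overhead of this codebook is $e^{2\Delta}$. Let $\nu$ be the law under which $Z\sim\mathcal N(0,I_d)$ and $Y_j\sim\mathrm{Unif}(\mathcal C_j)$ are independent, and put
$$\mathbf s=a+\textstyle\sum_jY_j+\sqrt\delta Z .$$
The proof develops three observations.

1. If $\Delta$ is small, the marginals of $\mathbf s$ on a large subspace have Gaussian tails down to probability about $\Delta$.
2. To move a standard Gaussian out to tail probability $\Delta$ costs about $\ln(1/\Delta)$ nats of relative entropy. The $j$th summand can supply at most $\ln|\mathcal C_j|$ nats.
3. Individual summands can be far from Gaussian, since their cumulants may cancel. A rank argument shows that cancellation does not reduce the total number of nats required.

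**Lemma 1.** *There is a law $P$ for $(Z,Y_1,\dots,Y_k)$ with $\mathrm{KL}(P\|\nu)\le d\Delta$ under which $\mathbf s\sim\mathcal N(0,I_d)$.*

Let $g\sim\mathcal N(0,1)$. We call a real random variable $V$ **$\varepsilon$-Gaussian** if
$$\big|\,\|\phi(V)\|_{L^2}-\|\phi(g)\|_{L^2}\big|\le\varepsilon$$
for every nonnegative, convex, 1-Lipschitz function $\phi$.

**Lemma 2.** *Let $\beta>r$, $\eta\in(0,1)$ and $L^2=8(\beta R+3)$. Suppose that $\Delta\le\eta e^{-\beta R}/(4r)$. Then there are a subspace $H$, an index set $\mathcal J$ and a number $d'\ge(1-r/\beta)d$ with the following properties.*

*(a) We have $\dim H\ge d'-3\eta d$ and $\sum_{j\in\mathcal J}\ln|\mathcal C_j|\le Rd'$. Also $|\mathcal C_j|\le e^{\beta R}$ for $j\in\mathcal J$.*

*(b) The projection of $\mathcal C_j$ onto $H$ has diameter at most $L$, and is a single point if $j\notin\mathcal J$.*

*(c) For every unit vector $v\in H$, the variable $\langle v,\mathbf s\rangle$ is $\varepsilon$-Gaussian under $\nu$, where $\varepsilon^2=16\Delta(1+rBL^2/\eta)/\eta$.*

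The next lemma is the large-deviation version of Cramér's theorem. The sharp exponent depends on being able to take $\tau$ arbitrarily close to $1$.

**Lemma 3.** *For every $\tau\in(0,1)$ there are $\kappa>0$ and $T_0$ with the following property. Let $T\ge T_0$, and let $U,W$ be independent with $\mathbb EU=0$. If $U+W$ is $e^{-T^2/4}$-Gaussian, then some interval $J$ satisfies $\mathbb P(U\notin J)\le e^{-\kappa T^2}$ and*
$$\mathbb E[e^{TzU};\,U\in J]\ne0\qquad\text{whenever }|\operatorname{Re}z|\le\tau,\ |\operatorname{Im}z|\le\kappa .$$

Write $\mathrm{cum}_m$ for the $m$th cumulant, and $\operatorname{avg}_{v\in F}$ for the average over the unit sphere of a subspace $F$.

**Lemma 4.** *Let $Y_1,\dots,Y_k$ be independent centered random vectors with $\|Y_j\|\le L$. Suppose that $Y_j$ takes values in an $r$-dimensional subspace $F_j$. For every integer $p\ge2$,*
$$\Big|\sum_j\operatorname{avg}_{v\in F_j}\mathrm{cum}_{2p}\langle v,Y_j\rangle\Big|\le C_{r,p}\,kL^p\sup_{\|v\|=1}\Big|\mathrm{cum}_{2p}\big\langle v,\textstyle\sum_jY_j\big\rangle\Big|^{1/2}.$$

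These lemmas are proved in Apps. B–E and combined in App. F.

**Theorem 1.** *Fix $r\ge1$.*

*(i) For every $B>0$, we have $\Gamma_r(B)>1$.*

*(ii) For every $\beta_1>r$ and all $B\ge B_0(r,\beta_1)$, we have $\Gamma_r(B)\ge1+2^{-\beta_1B}$.*

By Proposition 1, frame learning codes with fixed $r$ miss the unrestricted minimax risk for orthogonal designs at every budget.

## 4 An Algorithm Attaining the Exponent

Our scheme, **Companded Frame Quantization (CFQ)**, uses the same random orthonormal frames as DQ. Fix $\lambda>1$, and let $k=\lfloor\lambda d/r\rfloor$ and $D=rk$. Let $S$ consist of the first $d$ rows of a Haar matrix in $SO(D)$. Table 1 compares the guarantees.

| Code | Multiplier of $\mathsf v(s)2^{-2B}$ | Frame decoder | Encoding time |
|---|---|---|---|
| Naive [1] | $2d$ | yes | $O(d)$ |
| Near-democratic [1] | $64\log(2\lambda d)\,2^{2B(1-1/\lambda)}$ | yes | $O(d\log d)$ |
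| DQ [1] | $16K_u^2\,2^{2B(1-1/\lambda)}$ | yes | $O(d^2)$ |
| Random codebook [1] | $1$ | no | exponential |
| **CFQ** | $1+O(B^{3r}2^{-rB/\lambda})$ | yes | exponential |
| **Lower bound** | $1+2^{-(r+o(1))B}$ | yes | any |

*Table 1: Guarantees for orthogonal designs. The first three rows have $r=1$, and their bounds also double $\mathsf m(s)$. The last two rows are for fixed $r,\lambda$ and large $B$.*

### 4.1 Designing the Alphabet

The alphabet must support a distribution that is nearly uniform, so that few bits are wasted. That distribution must also be very nearly Gaussian after smoothing. We measure the second property with the Mehler kernel on $\mathbb R^r$,
$$K_\omega(u,u')=(1-\omega^2)^{-r/2}\exp\frac{2\omega\langle u,u'\rangle-\omega^2(\|u\|^2+\|u'\|^2)}{2(1-\omega^2)} .$$

**Lemma 5.** *Fix $r$ and $\omega_0<1$. For a large integer $M$, put $m=\lceil\ln^3M\rceil$, $N=M-(2m+1)^r$ and $h=N^{-1/r}$. There is a probability measure $\mu$ on $h\mathbb Z^r$ with at most $M$ atoms, each of mass at most $1/N$, such that $\int\|u\|^2d\mu<2r$ and*
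$$\iint K_\omega\,d\mu\,d\mu\le1+C_{r,\omega_0}\,e^{-(\ln M)^2/4}\qquad\text{for }|\omega|\le\omega_0 .$$

The proof is in App. G. We take $M=\lfloor2^{rB/\lambda}\rfloor$ and let $\mathcal A$ be a rescaling of $\operatorname{supp}\mu$, specified in App. H. Then $S\mathcal A^k$ is an $(r,B)$-frame codebook.

### 4.2 Learning and Encoding

**Encoding the magnitude.** Compute the shrinkage estimate $\hat\theta=c^{-2}\mathsf v(\sigma_{\min})\mathbf X^\dagger\mathbf y$. The header stores the integer in $[0,d]$ closest to $\|\hat\theta\|$.

**Encoding the direction.** Find $q\in\mathcal A^k$ that minimizes $\big\|\sqrt d\,\hat\theta/\|\hat\theta\|-Sq\big\|$.

**Decoding.** Multiply $Sq$ by the stored magnitude and by a fixed scalar, given in App. A.

**Theorem 2.** *Fix $r\ge1$ and $\lambda>1$, and let $B\ge B_0(r,\lambda)$. For any vectors $x\in\mathbb R^d$ with $\|x\|^2=d$,*
$$\limsup_{d\to\infty}\frac1d\,\mathbb E_S\operatorname{dist}(x,S\mathcal A^k)^2\le\bar\delta:=2^{-2B}\big(1+C_{r,\lambda}B^{3r}2^{-rB/\lambda}\big).$$
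*Consequently $\Gamma_r(B)\le2^{2B}\bar\delta$. For the designs of Proposition 1, the worst-case risk of CFQ is at most $\mathsf m(\sigma_{\min})+\mathsf v(\sigma_{\min})\bar\delta+o_d(1)$.*

We prove this in App. H. Since $\beta_1>r$ and $\lambda>1$ are arbitrary, the two theorems give the exponent.

**Corollary 1.** *For every fixed $r\ge1$,*
$$\lim_{B\to\infty}\frac1B\log_2\big(\Gamma_r(B)-1\big)=-r .$$

## 5 Conclusions

For orthogonal designs and fixed block size $r$, frame decoders never attain the unrestricted minimax risk. Their relative loss in the quantization term decays as $2^{-(r+o(1))B}$. Random orthonormal frames attain this exponent as their aspect ratio tends to one.

Three questions remain. We do not have a polynomial-time encoder for CFQ. The proof of Theorem 1 uses compactness, so it gives no rate for the $o(1)$ term. Finally, for a prescribed aspect ratio $\lambda>1$, our bounds only place the exponent between $r/\lambda$ and $r$.

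## References

[1] R. Saha, M. Pilanci and A. J. Goldsmith, "Minimax optimal quantization of linear models: Information-theoretic limits and efficient algorithms," arXiv:2202.11277.

[2] Y. Zhu and J. Lafferty, "Quantized estimation of Gaussian sequence models in Euclidean balls," *NeurIPS*, 2014.

[3] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, 2010.

[4] A. Babenko and V. Lempitsky, "Additive quantization for extreme vector compression," *CVPR*, 2014.

[5] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, 1998.

[6] E. Liberty, A. Padaki and A. Ingber, "Provably near-optimal PQ in the extended Zador model," arXiv:2611.31579.

[7] R. Venkataramanan, A. Joseph and S. Tatikonda, "Lossy compression via sparse linear regression: Performance under minimum-distance encoding," arXiv:1202.0840.

[8] A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli, "Fundamental limits of two-layer autoencoders, and achieving them with gradient methods," arXiv:2212.13468.

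[9] A. G. Dimakis, M. J. Wainwright and K. Ramchandran, "Lower bounds on the rate-distortion function of LDGM codes," arXiv:0808.2073.

[10] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geom. Funct. Anal.*, 1996.

[11] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[12] Yu. V. Linnik and I. V. Ostrovskii, *Decomposition of Random Variables and Vectors*, AMS, 1977.

[13] M. Michelen and J. Sahasrabudhe, "Central limit theorems and the geometry of polynomials," arXiv:1908.09020.

[14] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," *Allerton*, 2010.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[16] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

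## Appendix A. Proof of Proposition 1: Reduction to Gaussian quantization

**Lower bound.** Replace every output of norm greater than $2c\sqrt d$ by zero. This costs one header bit and does not increase the loss on $\Theta$.

Draw $\theta\sim\mathcal N(0,c_1^2I)$ with $c_1<c$. The event $\theta\notin\Theta$ is exponentially unlikely and the outputs are bounded. By Cauchy–Schwarz, the Bayes risk is at most the worst-case risk plus $o(1)$.

The posterior mean has the form $K^{1/2}\mathbf g$. Here $K$ has eigenvalues $c_1^4\sigma_i^2/(\sigma^2+c_1^2\sigma_i^2)$, and the $\sigma_i$ are the singular values of $\mathbf X$. The Bayes risk equals
$$\tfrac1d\operatorname{tr}(c_1^2I-K)+\tfrac1d\mathbb E\|\tilde\theta-K^{1/2}\mathbf g\|^2 .$$
Fix the shared randomness, and let $\mathcal C^{(i)}$ be the codebook with header $i$. The second term is at least $\lambda_{\min}(K)\frac1d\mathbb E\min_iF_i^2$, where $F_i=\operatorname{dist}(\mathbf g,K^{-1/2}\mathcal C^{(i)})$.

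Linear images of frame codebooks are frame codebooks, and each $F_i$ is 1-Lipschitz in $\mathbf g$. The Poincaré inequality and Gaussian concentration give
$$(\mathbb EF_i)^2\ge d\,\Gamma_r(B)2^{-2B}-1,\qquad \mathbb E\min_iF_i\ge\min_i\mathbb EF_i-\sqrt{2(b_d+1)} .$$
Let $d\to\infty$ and then $c_1\to c$.

**Upper bound.** Suppose that a random codebook has an orthogonally invariant law, and that its mean squared distance from any vector of norm $\sqrt d$ is at most $\delta_0d$. For a unit vector $u$, let $w$ be the codeword nearest to $\sqrt d\,u$, with ties broken uniformly. By invariance, $\mathbb Ew$ is a multiple of $u$.

Let $\hat u$ be the deterministic multiple of $w$ that minimizes $\delta_1=\mathbb E\|\hat u-u\|^2$. The multiplier does not depend on $u$, and
$$\delta_1\le\delta_0,\qquad\mathbb E\hat u=(1-\delta_1)u,\qquad\mathbb E\|\hat u\|^2=1-\delta_1 .$$
Apply this to the direction of the estimate $\hat\theta$ from §4.2. The bias–variance decomposition gives $\mathbb E\|\hat\theta-\theta\|^2\le d\,\mathsf m(\sigma_{\min})$ on $\Theta$. Therefore
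$$\mathbb E\big\|\|\hat\theta\|\hat u-\theta\big\|^2=(1-\delta_1)\mathbb E\|\hat\theta-\theta\|^2+\delta_1\|\theta\|^2\le d\big(\mathsf m(\sigma_{\min})+\mathsf v(\sigma_{\min})\delta_0\big).\tag{1}$$
Rounding the magnitude has mean squared error $O(1)$, because $\mathbb E\|\hat\theta\|^4=O(d^2)$. It changes the risk by $o(1)$.

Now take a codebook that nearly attains $\Gamma_r(B)$. Form Cartesian powers, pad with zero coordinates, and apply a Haar orthogonal matrix. Since $\mathbb E(\|\mathbf g\|-\sqrt d)^2\le2$, this makes $\delta_0$ arbitrarily close to $\Gamma_r(B)2^{-2B}$ for large $d$. ∎

## Appendix B. Proof of Lemma 1: Overhead as relative entropy

Let $a+\sum_jY_j$ be a codeword nearest to $\mathbf g$, with the tuple $(Y_j)$ chosen by a fixed rule. Set $Z=(\mathbf g-a-\sum_jY_j)/\sqrt\delta$, and let $P$ be the resulting law. On its support,
$$\frac{dP}{d\nu}=\delta^{d/2}e^{(\|Z\|^2-\|\mathbf g\|^2)/2}\prod_j|\mathcal C_j| .$$
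Take logarithms and use $\mathbb E_P\|Z\|^2=\mathbb E\|\mathbf g\|^2=d$. ∎

## Appendix C. Proof of Lemma 2: A subspace with Gaussian marginals

Let $E_j$ be the span of $\mathcal C_j-\mathcal C_j$.

**Removing large alphabets.** Let $\mathcal J=\{j:|\mathcal C_j|\le e^{\beta R}\}$, and let $k_1$ be the number of other indices. Then $k_1\le d/\beta$. With $d'=d-rk_1$,
$$\sum_{j\in\mathcal J}\ln|\mathcal C_j|\le R(d-\beta k_1)\le Rd'.$$
Put $V_0=\sum_{j\notin\mathcal J}E_j$.

**Removing large diameters.** Given $V_{l-1}$, look for a summand $\mathcal C_{j_l}$ with two points whose difference is at distance more than $L$ from $V_{l-1}$. Let $e_l$ be the unit vector along the component of that difference orthogonal to $V_{l-1}$, and set $V_l=V_{l-1}+E_{j_l}$. Suppose that the process stops after $m$ steps. The selected indices are distinct and belong to $\mathcal J$.

Let $N$ count the indices $l$ with $|\langle e_l,\mathbf s\rangle|>L/2$, and put $\pi_0=e^{-\beta R}$. The variable $\langle e_l,\mathbf s\rangle$ does not depend on $Y_{j_1},\dots,Y_{j_{l-1}}$.

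Under $\nu$, reveal $Z$ and the unselected summands, and then reveal $Y_{j_m},\dots,Y_{j_1}$ in that order. Revealing $Y_{j_l}$ determines the $l$th event. This event has conditional probability at least $\pi_0$, because one of the two chosen points produces it. Hence $\mathbb E_\nu e^{-N}\le e^{-m\pi_0/2}$.

Under the law $P$ of Lemma 1, $\mathbb E_PN\le2me^{-L^2/8}\le m\pi_0/4$. The variational formula for relative entropy gives
$$d\Delta\ge-\mathbb E_PN-\ln\mathbb E_\nu e^{-N}\ge m\pi_0/4 .$$
Thus $rm\le\eta d$, and (b) holds on every subspace of $V_m^\perp$.

**Bounding the frame.** Let $E_j'$ be the projection of $E_j$ onto $V_m^\perp$. The sum of the orthogonal projectors onto the spaces $E_j'$ has trace at most $rBd$. Remove from $V_m^\perp$ the eigenspaces of this sum with eigenvalue above $rB/\eta$. This removes at most $\eta d$ dimensions. The projector $\Pi$ onto the remaining space $H_1$ satisfies
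$$\Big\|\Pi\sum_ju_j\Big\|^2\le\frac{rB}\eta\sum_j\|u_j\|^2\qquad(u_j\in E_j').\tag{2}$$

**Coupling.** We couple $\xi=(Z,Y_1,\dots,Y_k)\sim P$ with $\xi'=(Z',Y_1',\dots,Y_k')\sim\nu$, following [10]. First couple $Z$ and $Z'$ so that $\mathbb E\|Z-Z'\|^2\le2d\Delta$. This is possible by Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian measure [11].

Then, given all earlier pairs, draw $(Y_j,Y_j')$ from the maximal coupling of $p_j=P(\cdot\mid Z,Y_{<j})$ and $\mu_j=\mathrm{Unif}(\mathcal C_j)$. Given $\xi$, the probability that $Y_j\ne Y_j'$ is $(1-\mu_j/p_j)_+(Y_j)$. Given $\xi'$ and the earlier pairs, it is $(1-p_j/\mu_j)_+(Y_j')$. Conditionally on the earlier pairs, both quantities have second moment at most
$$\sum\frac{(p_j-\mu_j)^2}{\max(p_j,\mu_j)}\le4\sum(\sqrt{p_j}-\sqrt{\mu_j})^2\le4\,\mathrm{KL}(p_j\|\mu_j).$$
By the chain rule, $\sum_j\mathbb E[\mathbb P(Y_j\ne Y_j'\mid\xi)^2]\le4d\Delta$. Jensen's inequality gives the same bound with $\xi'$ in place of $\xi$.

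Let $\mathbf g$ and $\mathbf s$ be the sums formed from $\xi$ and $\xi'$. Put $e=\Pi(\mathbf g-\mathbb E[\mathbf s\mid\xi])$ and $e'=\Pi(\mathbf s-\mathbb E[\mathbf g\mid\xi'])$. We have $\delta\le e^{2\Delta}\le2$, so (2) and the diameter bound give
$$\mathbb E\|e\|^2+\mathbb E\|e'\|^2\le16(1+rBL^2/\eta)\,d\Delta=\varepsilon^2\eta d .$$
Obtain $H$ from $H_1$ by removing the eigenspaces of $\mathbb E[ee^\top+e'e'^\top]$ with eigenvalue above $\varepsilon^2$. This removes at most $\eta d$ dimensions, which proves (a).

For a unit vector $v\in H$ and a convex 1-Lipschitz $\phi\ge0$,
$$\phi(\langle v,\mathbf g\rangle)\le\mathbb E[\phi(\langle v,\mathbf s\rangle)\mid\xi]+|\langle v,e\rangle| .$$
Taking $L^2$ norms gives one inequality in (c). The other follows in the same way from $e'$. ∎

## Appendix D. Proof of Lemma 3: A zero-free region for the summands

**Two estimates.** Let $V$ be $e^{-T^2/4}$-Gaussian, with $T\ge1$. For $u\ge0$ we have $\|(g-u)_+\|_{L^2}\le e^{-u^2/4}$. Hence
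$$\mathbb P(|V|\ge u+1)\le8e^{-\min(u,T)^2/2}.\tag{3}$$
A $C^3$ function $\psi$ supported in $[-T,T]$ satisfies $\psi(v)=\frac12\int\psi'''(u)(v-u)_+^2\,du$. Therefore
$$|\mathbb E\psi(V)-\mathbb E\psi(g)|\le CTe^{-T^2/4}\int|\psi'''(u)|e^{-u_+^2/4}\,du .\tag{4}$$
Both estimates also apply to $-V$.

Now let $V=U+W$. Since $\mathbb EU^2+\mathbb EW^2=\mathbb EV^2\le4$, each summand lies in $[-3,3]$ with probability more than $1/2$. Independence and (3) give
$$\max\{\mathbb P(|U|\ge u+4),\ \mathbb P(|W|\ge u+4)\}\le16e^{-\min(u,T)^2/2}.\tag{5}$$

**Passing to rate functions.** If the lemma failed, there would be counterexamples with $T\to\infty$ and $\kappa\to0$. It thus suffices to show that every sequence of instances with $T\to\infty$ has a subsequence on which the conclusion holds with a fixed $\kappa>0$.

Pass to a subsequence on which $T^{-2}\ln\mathbb P(U/T\in I)$ and $T^{-2}\ln\mathbb P(W/T\in I)$ converge in $[-\infty,0]$ for every rational open interval $I$. By [15, Thm. 4.1.11], the pair $(U,W)/T$ then satisfies a weak large deviation principle at speed $T^2$. That is, the lower bound holds on open sets and the upper bound on compact sets. The rate function is lower semicontinuous and has the form $I_1(x)+I_2(w)$, with $I_1,I_2\ge0$ and $I_1(0)=I_2(0)=0$. By (3),
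$$I_1(x)+I_2(w)\ge\tfrac12\min(|x+w|,1)^2 .\tag{6}$$
Call $(x,w)$ a *contact of level $t$* if $x+w=t\in(-1,1)$ and equality holds in (6).

Every level has a contact. To see this for $t\ge0$, apply (4) to a bump supported on $|u/T-t|\le\zeta$. The error is at most $T^{O(1)}e^{-T^2(1+(t-\zeta)_+^2)/4}$. For small $\zeta>0$, it follows that
$$\mathbb P(|V/T-t|\le\zeta)\ge e^{-T^2t^2/2-o(T^2)} .$$
By (5), we may restrict this event to $(U,W)/T\in[-2,2]^2$. The compact upper bound gives a point of that square with $|x+w-t|\le\zeta$ and rate at most $t^2/2$. Let $\zeta\to0$ and use lower semicontinuity. Negative levels are symmetric.

**The contacts form a monotone curve.** A contact of level $t\ge0$ has $I_1(x),I_2(w)\le t^2/2$. Applying (6) on the two axes gives $|x|,|w|\le t$. Hence $x,w\in[0,t]$.

Suppose that $(x,w)$ and $(x',w')$ are contacts with $|x+w'|,|x'+w|\le1$. Applying (6) to the crossed pairs gives
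$$(x+w)^2+(x'+w')^2\ge(x+w')^2+(x'+w)^2,$$
which is equivalent to
$$(x-x')(w-w')\ge0.\tag{7}$$

Fix $\tau<\tau'<b<1$ and set $\zeta=(1-b)/3$. Suppose that the contacts with levels in $[0,t]$ are totally ordered coordinatewise, for some $t<b$. This holds for $t=0$. These contacts then form a continuous nondecreasing path $(x_s,w_s)$, indexed by the level $s$.

Let $(x,w)$ be a contact of level $t'\in(t,\min(b,t+\zeta)]$. If $x<x_t$, choose $s\le t$ with $x<x_s\le x+\zeta$. Both crossed sums lie in $[0,1]$, so (7) gives $w_s\ge w$. Then $s>t'$, a contradiction. Thus $x\ge x_t$, and likewise $w\ge w_t$.

Any two such contacts have crossed sums in $[0,t+2\zeta]$, so they are comparable by (7). The ordering therefore extends to level $\min(b,t+\zeta)$, and after finitely many steps to $b$. The same argument applies to negative levels.

It follows that every contact with level in $[-b,b]$ lies in the open rectangle
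$$Q=(x_{-b}-\zeta,\,x_b+\zeta)\times(w_{-b}-\zeta,\,w_b+\zeta).$$
On $Q$ we have $|x+w|<b+2\zeta<1$. Write $TQ=J\times J'$. Since $J\supset(-\zeta T,\zeta T)$, estimate (5) gives $\mathbb P(U\notin J)\le e^{-\Omega(T^2)}$.

**Factoring the Laplace transform.** Let $\chi$ be smooth, with $\mathbf 1_{[-\tau',\tau']}\le\chi\le\mathbf 1_{[-b,b]}$. Let $s=\operatorname{Re}z\in[-\tau,\tau]$ and $|\operatorname{Im}z|\le1$. We claim that consecutive members of the list
$$\mathbb E[e^{TzV};(U,W)\in TQ],\qquad\mathbb E[e^{TzV}\chi(V/T)],\qquad\mathbb E[e^{Tzg}\chi(g/T)],\qquad e^{T^2z^2/2}$$
differ by at most $e^{T^2s^2/2-c_0T^2}$ for large $T$, where $c_0>0$ does not depend on $z$.

For the first difference, use $|e^{TzV}|=e^{T^2s^2/2}e^{V^2/2-(V-Ts)^2/2}$. After removing the factor $e^{T^2s^2/2}$, there are three contributions.

- The compact set $([-2,2]^2\setminus Q)\cap\{|x+w|\le b\}$ contains no contact. The function $I_1(x)+I_2(w)-(x+w)^2/2$ is therefore bounded away from zero on it. The upper bound, applied to finitely many small compact pieces, shows that its contribution is $e^{-\Omega(T^2)}$.
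- The event that $|V|\le bT$ and $(U,W)/T\notin[-2,2]^2$ contributes $O(e^{-(1-b^2)T^2/2})$, by (5).
- The event that $(U,W)\in TQ$ and $|V|\ge\tau'T$ contributes at most $e^{-(\tau'-\tau)^2T^2/2}\,\mathbb E[e^{V^2/2};|V|\le T]$. The expectation is $e^{O(T)}$ by (3).

For the second difference, assume $s\ge0$ by symmetry and apply (4). For $|t|\le b$,
$$st-\tfrac14t_+^2-\tfrac14\le\tfrac12s^2-\tfrac14(1-b^2),$$
which gives the required bound. The third difference is at most $2e^{T^2s^2/2-(\tau'-\tau)^2T^2/2}$, by a Gaussian tail bound. This proves the claim.

The last member of the list has modulus $e^{T^2(s^2-(\operatorname{Im}z)^2)/2}$. The first member is therefore nonzero when $(\operatorname{Im}z)^2\le\min(c_0,1)$ and $T$ is large. It equals $\mathbb E[e^{TzU};U\in J]\,\mathbb E[e^{TzW};W\in J']$, so its first factor is nonzero as well. ∎

## Appendix E. Proof of Lemma 4: Cancellation of cumulants

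Let $K_j$ be the cumulant tensor of $Y_j$ of order $2p$. Then $K=\sum_jK_j$ is the cumulant tensor of the sum. Put $\epsilon=\sup_{\|v\|=1}|\langle K,v^{\otimes2p}\rangle|$.

By polarization, the entries of $K$ in any orthonormal basis are at most $C_p\epsilon$ in absolute value. In an orthonormal basis that extends one of $F_j$, the tensor $K_j$ has at most $r^{2p}$ nonzero entries, each bounded by $C_pL^{2p}$. Hence
$$\|K\|_F^2=\sum_j\langle K,K_j\rangle\le C_{r,p}\,kL^{2p}\epsilon .$$
View $K$ as a square matrix by splitting its indices into two groups of $p$. Its rank is at most $kr^p$, so
$$|\operatorname{tr}K|\le\sqrt{kr^p}\,\|K\|_F\le C_{r,p}\,kL^p\sqrt\epsilon .$$
Finally, Wick's formula and the symmetry of $K_j$ give $\operatorname{avg}_{v\in F_j}\langle K_j,v^{\otimes2p}\rangle=c_{r,p}\operatorname{tr}K_j$, with a constant that does not depend on $j$. Sum over $j$. ∎

## Appendix F. Proof of Theorem 1: Lower bound for the overhead

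Cartesian powers leave $\Delta$ unchanged, so we may take $d$ as large as needed. Whenever we apply Lemma 2, we work under $\nu$ and write $d_H=\dim H$. We also let $Y_j$ denote the centered projection of the $j$th summand onto $H$.

**Part (i).** Suppose that $B$ is fixed and $\Delta\to0$ along a sequence of codebooks. Apply Lemma 2 with $\beta=2r$ and $\eta=1/12$. Then $d_H\ge d/4$ and $\varepsilon\to0$.

For any choice of unit vectors $v\in H$, the variables $\langle v,\mathbf s\rangle$ converge to $\mathcal N(0,1)$ in distribution, by (4). Their second moments also converge, by the choice $\phi=|\cdot|$. Since $\delta\to2^{-2B}$,
$$\sum_j\mathbb E\|Y_j\|^2=d_H\big(1-2^{-2B}+o(1)\big).$$
There are at most $4Bd_H$ summands. So some $U=\langle v,Y_j\rangle$ has variance bounded away from zero. It is bounded by $L$ and has at most $e^{2rR}$ atoms.

Along a subsequence, $U$ and the independent remainder $\langle v,\mathbf s\rangle-U$ converge in distribution. A Gaussian variable then has a nonconstant, finitely supported independent summand. This contradicts Cramér's theorem, which states that independent summands of a Gaussian variable are Gaussian [12].

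**Part (ii).** Suppose that $\Delta\le e^{-\beta_1R}$ along a sequence of codebooks with $R\to\infty$. Choose $\beta\in(r,\beta_1)$ and $\sqrt{r/\beta}<s_*<\tau<1$. Apply Lemma 2 with $\eta=1/R$, and set $T^2=2\beta R$. For large $R$,
$$\varepsilon\le e^{-T^2/4},\qquad L=O(T),\qquad k/d_H=O(T^2).$$
With $\ell_j=T^{-2}\ln|\mathcal C_j|$, we also have
$$\frac r{d_H}\sum_{j\in\mathcal J}\ell_j\le\frac r{2\beta}+o(1).\tag{8}$$

*Moments.* Each fixed moment of $\langle v,\mathbf s\rangle$ is within $e^{-\Omega(T^2)}$ of the Gaussian moment, uniformly over unit $v\in H$. Indeed, apply (4) to the monomial multiplied by a smooth cutoff that equals $1$ on $[-T/2,T/2]$. The remainder is bounded by Cauchy–Schwarz and (3), since Rosenthal's inequality bounds every fixed moment by a power of $L$.

Choose $r$-dimensional spaces $F_j\subset H$ containing the ranges of the $Y_j$. The term $\sqrt\delta Z$ has no cumulants of order above two, and $\delta\to0$. The moment estimate and Lemma 4 give
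$$\frac r{d_H}\sum_{j\in\mathcal J}\operatorname{avg}_{v\in F_j}\mathrm{cum}_{2p}\langle v,Y_j\rangle=\begin{cases}1+o(1),&p=1,\\ O(e^{-c_pT^2}),&p\ge2,\end{cases}\tag{9}$$
with $c_p>0$.

*One summand.* For a unit vector $v\in F_j$, apply Lemma 3 to $U=\langle v,Y_j\rangle$ and $W=\langle v,\mathbf s\rangle-U$. Let $\tilde U$ be $U$ conditioned on $U\in J$ and then centered. The conditioning selects one of finitely many subsets of $\mathcal C_j$, so it can be chosen measurably in $v$. The function
$$f(z)=f_{j,v}(z)=T^{-2}\ln\mathbb Ee^{Tz\tilde U}$$
is holomorphic on the fixed rectangle $\mathcal U=\{|\operatorname{Re}z|<\tau,\ |\operatorname{Im}z|<\kappa\}$. It is also defined and convex on $\mathbb R$, and $f(0)=f'(0)=0$.

For real $s$, the quantity $T^2(sf'(s)-f(s))$ is the relative entropy of a tilted distribution from the uniform distribution on a subset of $\mathcal C_j$. Hence
$$sf'(s)-f(s)\le\ell_j .\tag{10}$$

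Put $A=\max(f(1),f(-1))$. On $\mathcal U$ we have $\operatorname{Re}f(z)\le f(\operatorname{Re}z)\le A$. The Borel–Carathéodory inequality, after a conformal map of $\mathcal U$ onto the disc, gives $|f|\le C_{\mathcal K}A$ on each compact $\mathcal K\subset\mathcal U$. In particular, $f(\pm s)\le CAs^2$ for small $s>0$.

By (10), $(f(s)/s)'\le\ell_j/s^2$, and the same holds for $f(-s)$. Integrating from $s$ to $1$ gives $A\le CAs+\ell_j/s$. Taking $s$ to be a small constant yields $A\le C\ell_j$. Thus
$$|f_{j,v}|\le C_{\mathcal K}\,\ell_j\quad\text{on }\mathcal K,\tag{11}$$
uniformly in $j$, $v$ and $T$.

*All summands.* Define the even holomorphic function
$$G(z)=\frac r{2d_H}\sum_{j\in\mathcal J}\operatorname{avg}_{v\in F_j}\big[f_{j,v}(z)+f_{j,v}(-z)\big].$$
By (8) and (11), these functions are uniformly bounded on compact subsets of $\mathcal U$.

We have $f_{j,v}^{(2p)}(0)=T^{2p-2}\mathrm{cum}_{2p}\tilde U$. Conditioning changes this cumulant by $O(L^{2p}e^{-\kappa T^2})$. So (9) implies that $G''(0)\to1$, while every other Taylor coefficient tends to zero. Montel's theorem and the identity theorem now give $G(z)\to z^2/2$ locally uniformly on all of $\mathcal U$. By (10) and (8),
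$$\frac{s_*^2}2=\lim\big(s_*G'(s_*)-G(s_*)\big)\le\frac r{2\beta}.$$
This contradicts the choice of $s_*$.

For large $B$, every codebook therefore has $\Delta>2^{-\beta_1B}$. Its overhead $e^{2\Delta}$ then exceeds $1+2^{-\beta_1B}$. ∎

## Appendix G. Proof of Lemma 5: A nearly uniform Gaussian alphabet

Let $\varphi$ be the standard Gaussian density and $\Lambda=h\mathbb Z^r\cap[-\ln M,\ln M]^r$. Define a probability measure on $\Lambda$ by $\mu_0(u)=h^r\varphi(u)/Z_0$. Poisson summation and a Gaussian tail bound give $Z_0=1+O(e^{-(\ln M)^2/4})$. For large $M$, it follows that $\mu_0\le1/N$ and $\int\|u\|^2d\mu_0<2r$.

The function $K_\omega(u,u')\varphi(u)\varphi(u')$ is a Gaussian density whose covariance eigenvalues are at least $1-\omega_0$. Poisson summation therefore also gives
$$\iint K_\omega\,d\mu_0\,d\mu_0\le Z_0^{-2}\big(1+e^{-\Omega(h^{-2})}\big).$$

Consider the polytope of vectors in $[0,1/N]^\Lambda$ that agree with $\mu_0$ on every monomial of degree at most $2m$ in each variable. It contains $\mu_0$ and is cut out by $(2m+1)^r$ equations, one of which fixes the total mass.

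Let $\mu$ be a vertex. At most $(2m+1)^r$ of its entries lie strictly between $0$ and $1/N$, and at most $N$ equal $1/N$. So $\mu$ has at most $M$ atoms. Its second moment equals that of $\mu_0$.

On $\Lambda\times\Lambda$, the quadratic exponent in $K_\omega$ is $O(\ln^2M)$. Truncating the exponential series at order $m$ gives uniform error $O(e^{-m})$. The resulting polynomial has the same integral under $\mu\otimes\mu$ and $\mu_0\otimes\mu_0$, which proves the bound. ∎

## Appendix H. Proof of Theorem 2: CFQ guarantee

Set $s_0=e^{-14\lambda/(\lambda-1)}$ and $\omega_0=\sqrt{1-s_0}$. Take $\mu$ from Lemma 5, and put
$$\delta=h^{2\lambda},\qquad\alpha=\sqrt{1-\delta},\qquad\epsilon=e^{-(\ln M)^2/4}.$$
Throughout, $B$ is large and fixed while $d\to\infty$. Constants $C$ depend only on $r$ and $\lambda$.

Let $\mathcal T\subset(\operatorname{supp}\mu)^k$ be a type class whose type tends to $\mu$. Then $\mu^{\otimes k}(\mathcal T)=e^{-o(d)}$, so $|\mathcal T|\ge h^{-D}e^{-o(d)}$. All its elements have the same norm $\varrho$, and $\varrho^2/D\to\varsigma^2\in(0,2)$. Set $\mathcal A=(\alpha/\varsigma)\operatorname{supp}\mu$.

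Let $O$ be the Haar matrix that defines $S$. For $q\in\mathcal T$, put $w_q=\sqrt D\,Oq/\varrho$, and let $u_q$ consist of its first $d$ coordinates. Define
$$\Omega=\Big\{u\in\mathbb R^d:\ \big|\|x-\alpha u\|^2-\delta d\big|\le d^{2/3},\quad\big|\|u\|^2-d\big|\le d^{2/3}\Big\}.$$
Let $\Omega^+$ be the same set with both tolerances doubled. Let $\mathsf N$ count the $q\in\mathcal T$ with $u_q\in\Omega$.

**First moment.** The density of $u_q$ is
$$\frac{\Gamma(D/2)}{\Gamma((D-d)/2)(\pi D)^{d/2}}\Big(1-\frac{\|u\|^2}D\Big)^{(D-d-2)/2}.$$
By Stirling's formula, it equals $e^{o(d)}\varphi(u)$ on $\Omega^+$.

The law $\mathcal N(\alpha x,\delta I)$ gives $\Omega$ probability tending to one. Its density relative to $\varphi$ is $\delta^{-d/2}\exp(\frac d2-\frac{\|x-\alpha u\|^2}{2\delta})$, which is $\delta^{-d/2}e^{o(d)}$ on $\Omega^+$. Hence $\mathbb P(u_q\in\Omega)$ and $\mathbb P(u_q\in\Omega^+)$ are both $\delta^{d/2}e^{o(d)}$. In particular, $\mathbb E\mathsf N\ge e^{-o(d)}$.

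For the second moment, group the pairs $(q,q')$ by their overlap $\omega=\langle q,q'\rangle/\varrho^2$. The overlap takes polynomially many values, and the $o(d)$ terms below are uniform in it. Given $w_q$,
$$w_{q'}=\omega w_q+\sqrt{1-\omega^2}\,w^\perp,$$
where $w^\perp$ is uniform on the sphere of radius $\sqrt D$ orthogonal to $w_q$.

**Pairs with $|\omega|\le\omega_0$.** A pair with overlap $\omega$ has $\prod_jK_\omega(q_j,q_j')=(1-\omega^2)^{-D/2}$. By Markov's inequality and Lemma 5, the fraction of such pairs is at most $e^{C\epsilon d+o(d)}(1-\omega^2)^{D/2}$.

Two independent uniform points on the sphere of radius $\sqrt D$ have overlap in $[\omega,\omega+1/D]$ with probability $e^{o(d)}(1-\omega^2)^{D/2}$. On that event, moving the second point by $O(D^{-1/2})$ produces a pair distributed as $(w_q,w_{q'})$. Therefore
$$e^{o(d)}(1-\omega^2)^{D/2}\,\mathbb P(u_q,u_{q'}\in\Omega)\le\mathbb P(u_q\in\Omega^+)^2 .$$
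These pairs contribute at most $e^{C\epsilon d+o(d)}(\mathbb E\mathsf N)^2$ to $\mathbb E\mathsf N^2$.

**Pairs with $s=1-\omega^2<s_0$.** Condition on $w_q$, with $u_q\in\Omega$. The vector $e=x-\alpha\omega u_q$ satisfies
$$\|e\|^2=\big(\delta+\alpha^2(1-\omega)^2\big)d+o(d)\ge\delta d-o(d).$$
Choose a radius and a component along $w_q$ independently of $w^\perp$, so as to extend $w^\perp$ to a standard Gaussian vector. Given $w^\perp$, this vector lies within distance $2$ of $w^\perp$ with probability bounded below. So, with $t_0=\alpha^2s/(2\delta)$,
$$\mathbb P(u_{q'}\in\Omega\mid w_q)\le e^{d/4+o(d)}\,\mathbb Ee^{-\|e-\alpha\sqrt s\,\mathbf g\|^2/(4\delta)}\le e^{o(d)}\Big[\frac{e^{t_0/(2+2t_0)}}{1+t_0}\Big]^{d/2}.$$
The inequality $e^y\le1/(1-y)$ bounds the bracket by $(1+t_0/2)^{-1}\le(1+s/(8\delta))^{-1}$.

The point $q'$ lies in $h\mathbb Z^D$, within squared distance $4sD$ of $q$ or of $-q$. For any $t>0$, there are at most $2(e^{4ts/h^2}\vartheta(t))^D$ such points, where $\vartheta(t)=\sum_{i\in\mathbb Z}e^{-ti^2}$. The contribution of this overlap is thus at most $\mathbb E\mathsf N\cdot e^{d\mathcal E+o(d)}$, where
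$$\mathcal E=\lambda\big(4ts/h^2+\ln\vartheta(t)\big)-\tfrac12\ln\big(1+s/(8\delta)\big).$$
Let $A=h^{1-\lambda}$, which grows as a power of $M$. Note that $A^2=h^2/\delta$. There are three ranges.

- If $h^2\le s<s_0$, take $t=h^2/s$. Then $\vartheta(t)\le3\sqrt s/h$, and $\mathcal E\le7\lambda+\frac{\lambda-1}2\ln s\le0$.
- If $h^2/A\le s<h^2$, take $t=1$. Then $\mathcal E\le6\lambda-\frac12\ln(A/8)\le0$.
- If $s<h^2/A$, take $t=A$ and put $\zeta=As/h^2\in[0,1)$. By concavity, $\ln(1+A\zeta/8)\ge\zeta\ln(1+A/8)\ge8\lambda\zeta$. Hence $\mathcal E\le\lambda\ln\vartheta(A)\le3\lambda e^{-A}\le\epsilon$.

**Completing the proof.** We have shown that
$$\mathbb E\mathsf N^2\le e^{C\epsilon d+o(d)}\big((\mathbb E\mathsf N)^2+\mathbb E\mathsf N\big).$$
Since $\mathbb E\mathsf N\ge e^{-o(d)}$, the second moment method gives $\mathbb P(\mathsf N>0)\ge e^{-C\epsilon d-o(d)}$.

The function $F(O)=\min_{q\in\mathcal T}\|x-\alpha u_q\|$ is $\sqrt D$-Lipschitz in the Frobenius norm. Concentration on $SO(D)$ [16, Ch. 5] gives $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-c_0t^2}$, for an absolute constant $c_0>0$. When $\mathsf N>0$, we have $F^2\le\delta d+o(d)$. It follows that
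$$(\mathbb EF^2/d)^{1/2}\le\sqrt\delta+C\sqrt\epsilon+o(1).$$
Each $\alpha u_q$ is within $o(\sqrt d)$ of $S\mathcal A^k$. Moreover,
$$\delta=N^{-2\lambda/r}\le2^{-2B}\big(1+CB^{3r}2^{-rB/\lambda}\big),$$
and $\epsilon$ decays faster than any exponential in $B$. This proves the distance bound.

The bound on $\Gamma_r(B)$ follows by taking $x=\sqrt d\,\mathbf g/\|\mathbf g\|$, averaging over $S$, and using $\mathbb E\|x-\mathbf g\|^2\le2$. The risk bound follows from (1). ∎
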